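# Constraints Consensus in Diameter Time: Average-Case Analysis on Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notarstefano and Bullo conjectured that constraints consensus solves a distributed abstract program in average time proportional to the network diameter. We prove this bound for a leaner form of their algorithm, in which a node copies one basis and performs one pivot instead of merging bases. The bound holds for every abstract program of fixed dimension with randomly placed constraints. It holds on every network of uniform polynomial growth, including lines, rings, grids and random geometric graphs, and under adversarial link failures of bounded duration. The algorithm is deterministic and anonymous, and on a fixed network a node stores and sends one basis and two bits. The proof rests on a general theorem: under random placement, *every* sequence of pivots on nearby constraints travels a total distance of the order of the diameter.

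## I. Introduction

In a distributed abstract program, each of $n$ nodes holds one constraint of an LP-type problem whose optimum is determined by at most $\delta$ constraints. Notarstefano and Bullo [1] introduced these programs together with the constraints consensus algorithm. Each node stores one basis and repeatedly merges it with its own constraint and the bases of its neighbors. They bounded the completion time by $n^{\delta+1}$, observed times proportional to the diameter $D$, and conjectured an average of $O(D)$. Their nominal experiments use line graphs, and their applications are planar sensor and robot networks.

Earlier work falls into three groups. The first concerns constraint exchange, surveyed in [2]. Carlone et al. [3] also observe linear scaling numerically. They guarantee $D$ rounds for a variant that transmits all vertices of a convex hull and so has unbounded messages. We know of no bound close to $O(D)$ for a consensus method that stores one basis, even on a line.

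The second group distributes Clarkson's sampling algorithm [4]. Hinnenthal, Scheideler and Struijs [5] obtain $O(\delta\log n)$ rounds when any two nodes can communicate. Assadi, Karpov and Zhang [6] treat the coordinator and streaming models. On a graph, one network-wide operation per iteration gives $O(D\log n)$ rounds. On a fixed graph with $D\ge n^{\varepsilon}$, the logarithm can be removed using a spanning tree and a root that stores polynomially many constraints. Constraints consensus is designed to avoid such coordination and memory.

The third group studies pivoting in fixed dimension. Seidel [7] and Matoušek, Sharir and Welzl [8] obtain linear expected time for specific recursive schedules. Gärtner et al. [9] prove linear time for independent random pivots in certain two-variable programs. Milatz treats an abstract version of that process [10] and gives lower bounds in higher dimension [11]. In a network, however, pivot sequences branch and compete, and the surviving sequence depends on all the data. We therefore need a bound for all sequences at once. From [4], [8]–[10] we borrow the idea that every improved basis contains a violator of an earlier basis, which permits induction on the dimension.

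This paper makes two contributions. First, it gives a one-basis consensus algorithm with optimal average time $O(D)$ on all networks of polynomial growth (Theorem IV.1). The program may be chosen adversarially and may be degenerate. Only the assignment of constraints to nodes is random. Second, it bounds the total length of all local pivot sequences simultaneously (Theorem IV.4).

The conjecture of [1] is not proved in its literal form. We change the merging step, and our hypothesis excludes graphs of exponential growth, such as sparse Erdős–Rényi graphs. Our constants also grow very quickly with $\delta$.

*Paper organization.* Sections II and III describe programs and networks. Section IV presents the algorithm and reduces its analysis to the pivoting theorem, which Section V proves.

*Notation.* In a graph of diameter $D\ge1$, let $N(x,r)$ be the set of nodes within distance $r$ of $x$, for real $r\ge0$. Put $v(r)=\max_x|N(x,r)|$ and, for $0<r\le D$, put $L(r)=2+\ln(D/r)$. Unless stated otherwise, constants depend only on $\delta$ and on the growth exponent $s$ defined below.

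## II. Abstract optimization

### A. Problem setup

An *abstract program* is a finite set $H$ with a map $\phi$ from its subsets to a linearly ordered set with least element $-\infty$. For $F\subseteq G\subseteq H$ it satisfies:

- *Monotonicity:* $\phi(F)\le\phi(G)$.
- *Locality:* if $-\infty<\phi(F)=\phi(G)$, then $V(F)=V(G)$.

Here $V(G)=\{h\in H:\phi(G\cup\{h\})>\phi(G)\}$.

A *basis* is a set of value greater than $-\infty$ whose proper subsets all have smaller value. All bases have at most $\delta\ge1$ elements. A *solution* is a basis of value $\phi(H)$. A *violator set* is a set $V(X)$ with $X$ a basis. For $h\in V(X)$, the *pivot* $\mathrm{Basis}(X,h)$ returns a basis contained in $X\cup\{h\}$ of value $\phi(X\cup\{h\})$. This basis necessarily contains $h$.

**Lemma II.1.** *Let $X,Y$ be bases. If $\phi(Y)>\phi(X)$, or if $\phi(Y)=\phi(X)$ and $V(Y)\ne V(X)$, then $Y$ meets $V(X)$. In particular, a basis without violators is a solution.*

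*Proof.* Suppose $Y$ misses $V(X)$. Adding its elements one at a time and using locality gives $\phi(X\cup Y)=\phi(X)$. Hence $\phi(Y)\le\phi(X)$. If equality holds, then $V(Y)=V(X\cup Y)=V(X)$. ∎

### B. Counting violator sets

The next lemma is a weak form of Frankl's skew two-families theorem [12]. Related counts for LP-type problems appear in [13].

**Lemma II.2.** *Let $k\ge0$.*

1. *At most $(k+1)^\delta$ violator sets have at most $k$ elements.*
2. *For $G\subseteq H$, the bases $X\subseteq G$ with $|V(X)\cap G|\le k$ take at most $(k+1)^\delta$ values.*

*Proof.* Choose one basis $X_j$ for each violator set, respectively each value, and sort by value. Put $U_j=V(X_j)$, respectively $U_j=V(X_j)\cap G$. Then $|X_j|\le\delta$, $|U_j|\le k$ and $X_j\cap U_j=\emptyset$. By Lemma II.1, $X_j$ meets $U_i$ whenever $i<j$.

We bound the length of any sequence of pairs with these properties by induction on $\delta$. For $\delta=0$ it is at most one. Otherwise, for each $h\in U_1$, take the pairs with $h\in X_j$ and delete $h$ from these $X_j$. Their sets $U_j$ do not contain $h$, so the properties hold with $\delta-1$. The length is thus at most $1+k(k+1)^{\delta-1}\le(k+1)^\delta$. ∎

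## III. Network models

### A. Graphs of polynomial growth

**Definition III.1.** A connected undirected graph has *growth exponent* $s\ge1$ if, for all nodes $x,y$, all $0<r\le D$ and all $R\ge r$,
$$|N(x,R)|\le\bigl(L(r)R/r\bigr)^s\,|N(y,r)|.$$

**Example III.2.** Lines and rings have exponent $2$. Grids and tori of fixed dimension have bounded exponent.

With probability tending to one, so does the geometric graph on $n$ uniform points of the unit square with radius $\varrho=c\sqrt{\ln n/n}$, for a large fixed $c$. Indeed, cut the square into cells of side between $\varrho/4$ and $\varrho/3$. By Chernoff's bound every cell holds $\Theta(\ln n)$ points, and points in touching cells are adjacent. Hence $D=\Theta(1/\varrho)$ and $|N(x,r)|=\Theta(r^2\ln n)$ for $1\le r\le D$. For $r<1$, the factor $L(r)=\Omega(\ln n)$ absorbs the node degrees.

An *$r$-net* is a maximal set of nodes with pairwise distances greater than $r$. Every node is within distance $r$ of it. We fix one net for each $r$.

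**Lemma III.3.** *Assume growth exponent $s$.*

1. *If $0<r\le D$ and $R\ge r$, a ball of radius $R$ contains at most $(3L(r/2)R/r)^s$ points of an $r$-net.*
2. *If $1\le r\le R\le D$, then $|N(y,R)|\ge \dfrac{R}{6rL(r)^s}\,v(r)$ for every $y$.*

*Proof.* For part 1, the balls of radius $r/2$ around these net points are disjoint and lie in one ball of radius $3R/2$. Apply the definition.

For part 2, every ball of radius $r$ has at least $v(r)/L(r)^s$ nodes, which settles the case $R<2r$. Otherwise take a shortest path from $y$ of length at least $D/2$. Mark its nodes whose distance from $y$ is a multiple of $\lfloor2r\rfloor+1$ and is at most $R/2$. There are at least $R/(6r)$ of them. Their balls of radius $r$ are disjoint and lie in $N(y,R)$. ∎

### B. Time-dependent links

Each edge consists of two directed links. In round $t\ge1$, every active link delivers the state that its sender had at time $t-1$. A *$\beta$-schedule* activates each link at least once in every $\beta$ consecutive rounds. Individual rounds may therefore be directed and disconnected. A fixed network has $\beta=1$.

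## IV. Distributed abstract optimization

### A. Problem statement

The program has $n$ constraints and the graph has $n$ nodes. A *placement* is a bijection assigning a constraint $h_i$ to each node $i$. All probabilities refer to a uniformly random placement. We identify a constraint with the node holding it.

This model covers independent identically distributed constraints. More generally, it covers any random program whose law is invariant under permuting the constraints, by conditioning on the unordered program. Models A and B of [1] are of this kind.

The *completion time* is the first time from which all nodes permanently hold the same solution.

### B. The one-pivot consensus algorithm

Fix a total order $\prec$ on bases that refines the order of their values. Ties can be broken by comparing encodings. The symbol $\bot$, meaning "no basis yet", precedes every basis.

> *One-pivot consensus.* A node copies the best basis offered to it, if that basis is better than its own, and pivots if its own constraint is a violator. It waits $2\beta$ rounds before offering the result. A node that learns that its basis has been superseded stops offering it and passes on this news without waiting.

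Letting a fast signal overtake a slow one is a classical device in cellular automata. Here it keeps an outdated basis from travelling around its violators.

**Processor state and message:** a pair $(B_i,\mathrm{age}_i)$, where $B_i$ is a basis or $\bot$, and $\mathrm{age}_i\in\{0,\dots,2\beta,\mathrm{off}\}$.

**Initialization:** $\mathrm{age}_i=0$, and $B_i$ is $\bot$ or any basis with $h_i\notin V(B_i)$. At least one node holds a basis.

**State transition at node $i$:**

1. If some received state is $(C,2\beta)$ with $C\succ B_i$, take the greatest such $C$. Set $B_i:=\mathrm{Basis}(C,h_i)$ if $h_i\in V(C)$, and $B_i:=C$ otherwise. Set $\mathrm{age}_i:=0$.
2. Otherwise, if some received basis exceeds $B_i$, or if $(B_i,\mathrm{off})$ is received, set $\mathrm{age}_i:=\mathrm{off}$.
3. Otherwise, if $\mathrm{age}_i\notin\{2\beta,\mathrm{off}\}$, increase it by one.

Nodes need neither identifiers nor the values of $n$, $D$ or $s$. Each $B_i$ is nondecreasing in time, and $h_i$ is never one of its violators.

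### C. Algorithm analysis

**Theorem IV.1 (Diameter time).** *Consider any abstract program of dimension at most $\delta$ on any graph with growth exponent $s$. One-pivot consensus always brings all nodes to a common solution. For a given placement, let $T$ be the largest completion time over all $\beta$-schedules and initializations. Then*
$$\mathbb E\,T\le C(\delta,s)\,\beta D.$$
*Moreover, $\Pr(T>t\beta D)\le C(\delta,s,\gamma)\,t^{-\gamma}$ for all $\gamma\ge1$ and $t>0$.*

The dependence on $D$ is optimal, because a single decisive constraint needs at least $D/2$ rounds to reach every node. Note that the schedule may be chosen with full knowledge of the placement.

On lines and rings the age is unnecessary. In the *plain* algorithm, a node takes the greatest basis it receives, if this exceeds its own, and pivots if its constraint is a violator.

**Theorem IV.2 (Lines and rings).** *Let the links form a strongly connected spanning subdigraph of a line or ring, with each link active at least once in every $\beta$ rounds. The plain algorithm satisfies the conclusions of Theorem IV.1, with $n$ in place of $D$. It does not need to know $\beta$.*

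Both theorems follow from a statement that involves no algorithm. For a basis $X$ with violators, define their covering radius
$$\rho(X)=\max_x\operatorname{dist}(x,V(X)).$$
Any condition on $\rho(X)$ below presupposes that $V(X)\neq\emptyset$.

**Definition IV.3.** A *local sequence* $(X_0,p_0),\dots,(X_m,p_m)$ consists of bases $X_j$ and nodes $p_j\notin V(X_j)$ such that, for $j<m$,
$$X_{j+1}\subseteq X_j\cup\{p_{j+1}\},\qquad \phi(X_{j+1})>\phi(X_j),\qquad \operatorname{dist}(p_j,p_{j+1})\le4\rho(X_j).$$
The step from $j$ to $j+1$ has *size* $\rho(X_j)\in[1,D]$. The *cost* of the sequence is the sum of its step sizes. Its *reach* is $\max_j\operatorname{dist}(p_0,p_j)$. A *piece* is a contiguous subsequence, which is again local.

**Theorem IV.4 (Local pivoting).** *Under the hypotheses of Theorem IV.1, let $Z$ be the largest cost of a local sequence. Then $\Pr(Z>tD)\le C(\delta,s,\gamma)\,t^{-\gamma}$ for all $\gamma\ge1$ and $t>0$. In particular, $\mathbb E\,Z=O(D)$.*

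*Proof of Theorem IV.1.* We show that $T\le3\beta(4Z+D)$.

First we prove convergence. Let $B^*$ be the greatest basis that ever occurs, and let $t^*$ be the time it first occurs. A holder of $B^*$ never switches off, because the first one to do so would need to receive a greater basis. So $B^*$ crosses each link within $3\beta$ rounds, and every node holds it by time $t^*+3\beta D$. It therefore has no violators and is a solution.

Second, we trace the origin of $B^*$. Suppose a node applies rule 1 at time $t$ to a basis that the sender acquired at time $t'$. Then
$$2\beta<t-t'\le3\beta. \tag{1}$$
The first inequality is the waiting rule. If the second failed, the receiver would have received the same offer earlier, and the offered basis would no longer exceed its own.

Following senders backwards from the first occurrence of $B^*$ gives a walk that starts at time $0$. Its initial state and its pivots form a sequence $(X_j,p_j)$, whose last basis is $B^*$. Let $g_j$ be the number of edges of the walk between $p_j$ and $p_{j+1}$. It remains to prove $g_j\le4\rho(X_j)$. The sequence is then local, and (1) gives $t^*\le12\beta Z$.

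Third, fix $X=X_j$. Call a node *past $X$* if its basis exceeds $X$ or its state is $(X,\mathrm{off})$. This property is permanent. Suppose that a node $y$ has a basis $\succeq X$ at time $t$. We claim:

- **(P1)** If a neighbor is past $X$ at time $t$, then $y$ is past $X$ at time $t+\beta$.
- **(P2)** If $r=\operatorname{dist}(y,V(X))$, then $y$ is past $X$ at time $t+4\beta r$.

Rules 1 and 2 give (P1). We prove (P2) by induction on $r$. A violator cannot hold $X$, which settles $r=0$. Let $r>0$, and suppose $y$ is not past $X$ at time $t+3\beta$. Then it has offered $X$ to all its neighbors by that time. By induction, a neighbor closer to $V(X)$ is past $X$ at time $t+3\beta+4\beta(r-1)$. Now apply (P1).

Let $x_0=p_j,\dots,x_g=p_{j+1}$ be the relevant part of the walk, with update times $t_0<\dots<t_g$. For $l<g$, let $\sigma_l$ be the first time $x_l$ is past $X$. Its offer is accepted at time $t_{l+1}$, so $\sigma_l\ge t_{l+1}$. Thus (P1) gives $\sigma_{l+1}\le\sigma_l+\beta$ for $l+1<g$, and (P2) gives $\sigma_0\le t_0+4\beta\rho(X)$. Together with (1),
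$$t_0+2\beta g\le t_g\le\sigma_{g-1}\le t_0+4\beta\rho(X)+\beta g.$$
Hence $g\le4\rho(X)$. ∎

*Proof of Theorem IV.2.* Measure distances in the underlying line or ring. The greatest basis reaches all nodes within $\beta n$ rounds of its first occurrence, so it is a solution. Trace its origin as above. Each edge of the walk now takes at most $\beta$ rounds.

A node acquires a given basis only once. Hence $x_0,\dots,x_{g-1}$ are $g$ distinct consecutive nodes, none of which is a violator of $X$. A middle one is at distance at least $g/2$ from $V(X)$, so $g\le2\rho(X)$. Therefore $T\le\beta(2Z+n)$. ∎

**Remark IV.5 (Certifying optimality).** By (P2), a node running one-pivot consensus that keeps a basis for $4\beta D$ rounds without switching off holds a solution.

## V. Local pivoting under random placement

The proof of Theorem IV.4 has four parts.

- A basis with large covering radius has sparse violators everywhere.
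- Bases assembled from nearby constraints cannot keep improving along a long route.
- By induction on the dimension, a sequence of small steps therefore cannot travel far.
- Large steps are then shown to be rare.

For a fixed set $V\subseteq H$ and a fixed set $W$ of nodes, put $\mu=|V||W|/n$. Sampling without replacement gives, for integers $t\ge1$,
$$\Pr(V\cap W=\emptyset)\le e^{-\mu},\qquad \Pr(|V\cap W|\ge t)\le\mu^t/t!. \tag{2}$$

Throughout, $a=2s+3$, and $\Lambda$ is an integer larger than a suitable constant. In particular, $L(r)\le2\Lambda$ whenever $De^{-\Lambda}/12\le r\le D$.

### A. Sparsity of violators

**Lemma V.1.** *The following event $\mathcal E_\Lambda$ has probability at least $1-e^{-\Lambda}$. Whenever $\rho(X)\ge\ell\ge De^{-\Lambda}$,*
$$|V(X)|\le\Lambda^a\frac{n}{v(\ell)},\qquad |V(X)\cap N(x,R)|\le\Bigl(\frac{\Lambda R}{\ell}\Bigr)^a\quad\text{for all $x$ and all } R\ge\ell. \tag{3}$$

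*Proof.* Choose $r=D2^{-j}$ with $\ell/6<r\le\ell/3$. There are $O(\Lambda)$ possible values of $r$, and each $r$-net has $e^{O(\Lambda)}$ points. If $\rho(X)\ge\ell$, then $V(X)$ misses some ball $N(y,r)$ centered at a net point.

Put $k_1=(2\Lambda)^sn/v(r)$, so that $1\le k_1\le e^{O(\Lambda)}$. Each such ball has at least $n/k_1$ nodes. By Lemma II.2 and (2), the probability that some violator set with more than $\Lambda^2k_1$ elements misses a given ball is at most
$$\sum_{k>\Lambda^2k_1}(k+1)^\delta e^{-k/k_1}\le e^{-\Lambda^2/2}\,O(k_1^{\delta+1}).$$

There are $e^{O(\Lambda)}$ remaining violator sets. Each has mean at most $m=\Lambda^2(2\Lambda)^s$ in a given ball. By (2), it has at least $e^2m$ members there with probability at most $e^{-\Lambda^2}$.

A union bound excludes both kinds of failure, except with probability $e^{O(\Lambda)-\Lambda^2/2}\le e^{-\Lambda}$. The first inequality in (3) then follows from $v(\ell)\le(12\Lambda)^sv(r)$. The second follows because, by Lemma III.3, at most $(72\Lambda R/\ell)^s$ net balls cover $N(x,R)$. ∎

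Let $Q_\Lambda\subseteq H$ be the union of all violator sets with at most $e^{2a\Lambda}$ elements. This set increases with $\Lambda$ and does not depend on the placement. By Lemma II.2 it has $e^{O(\Lambda)}$ elements. Taking $R=D$ in (3) shows that, on $\mathcal E_\Lambda$,
$$\rho(X)\ge De^{-\Lambda}\quad\Longrightarrow\quad V(X)\subseteq Q_\Lambda. \tag{4}$$

### B. Improving sequences of locally assembled bases

**Lemma V.2.** *There is a constant $b$ such that, with probability at least $1-2e^{-\Lambda}$, both $\mathcal E_\Lambda$ and the following event $\mathcal F_\Lambda$ hold.*

*Let $S\subseteq Q_\Lambda$ and $w\ge\ell\ge De^{-\Lambda}$. Let $Y_1,\dots,Y_m$ be bases of strictly increasing value, and let $y_1,\dots,y_m$ be nodes, such that*
$$\rho(Y_j)\ge\ell,\qquad S\subseteq Y_j,\qquad (Y_j\cap Q_\Lambda)\setminus S\subseteq N(y_j,w),\qquad \operatorname{dist}(y_j,y_{j+1})\le w.$$
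*Then $\operatorname{dist}(y_1,y_m)\le w(\Lambda w/\ell)^b$.*

*Proof.* The claim is trivial for $w>D$. After increasing $b$, we may round $w$ up to the form $D2^{-j}$. Put $u=\Lambda^{s+1}w$. We may assume $u\le D$, since otherwise $b\ge s+1$ suffices.

For each point $z$ of the $w$-net, fix a *window* $W(z)$ of exactly $v(2w)$ nodes with
$$N(z,2w)\subseteq W(z)\subseteq N(z,u).$$
It exists by Lemma III.3 if $2w\ge1$, and trivially otherwise.

A *chain* is a sequence of net points with pairwise distances greater than $2u$ and consecutive distances at most $7u$. The windows of a chain are disjoint. A point has at most $(42\Lambda^{s+2})^s\le k_0:=\Lambda^{(s+2)a}$ possible successors in a chain.

Fix $S\subseteq Q_\Lambda$ with $|S|\le\delta$, and an integer $k\ge k_0$. For a window $W$, put
$$G_W=S\cup(H\setminus Q_\Lambda)\cup W.$$
The *candidates* of $W$ are the values of the bases $X\subseteq G_W$ with $|V(X)\cap G_W|\le k$. They depend only on the set of constraints in $W$. By Lemma II.2 there are at most $(k+1)^\delta$ of them.

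Call a chain of $q=k^{\delta+2}$ points *ascending* if one can choose a candidate from each window so that the values strictly increase along the chain. Condition on the unordered family of contents of its windows. The windows are disjoint and of equal size, so all $q!$ orders of these contents are equally likely. Each choice of one candidate per content is increasing in at most one order. Hence the chain is ascending with probability at most $(k+1)^{\delta q}/q!$.

There are $e^{O(\Lambda)}$ choices of $S$, $w$ and the first point. The probability that an ascending chain exists is therefore at most
$$e^{O(\Lambda)}\sum_{k\ge k_0}\frac{k^q(k+1)^{\delta q}}{q!}\le e^{O(\Lambda)}\sum_{k\ge k_0}\Bigl(\frac{e2^\delta}{k}\Bigr)^{k^{\delta+2}}\le e^{-\Lambda}.$$
Assume that none exists and that $\mathcal E_\Lambda$ holds.

Given $Y_j,y_j$ as in the statement, select indices as follows. Put $j_1=1$. Find the last index $j$ with $\operatorname{dist}(y_j,y_{j_i})\le4u$. Stop if $j=m$, and otherwise put $j_{i+1}=j+1$. If $r$ indices are selected, then $\operatorname{dist}(y_1,y_m)\le5ur$. Net points $z_i$ within distance $w$ of the nodes $y_{j_i}$ form a chain.

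Take $k=\lceil(\Lambda u/\ell)^a\rceil\ge k_0$. By hypothesis, $Y_{j_i}\subseteq G_{W(z_i)}$. By (4), all violators of $Y_{j_i}$ lie in $Q_\Lambda\setminus S$. Those in $G_{W(z_i)}$ therefore lie in $W(z_i)$, and (3) bounds their number by $k$. So $\phi(Y_{j_i})$ is a candidate of $W(z_i)$.

It follows that $r<k^{\delta+2}$. Thus $\operatorname{dist}(y_1,y_m)\le5uk^{\delta+2}$, which has the required form. ∎

### C. Reach of a sequence of small steps

**Lemma V.3.** *There are constants $c_0,\dots,c_\delta$ and $\lambda_0$ with the following property. Suppose that $\lambda\ge\lambda_0$ and that $\mathcal E_\Lambda$ and $\mathcal F_\Lambda$ hold for all $\Lambda\ge\lambda$.*

*Let $\Lambda\ge\lambda$, $\ell\ge De^{-\Lambda}$, and $S\subseteq Q_\Lambda$ with $|S|=\delta-i$. If all bases of a local sequence contain $S$ and all its steps have size at most $\ell$, then its reach is at most $\Lambda^{c_i}\ell$.*

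*Proof.* We use induction on $i$. For $i=0$ every basis equals $S$, so there are no steps and $c_0=0$ works.

Let $i\ge1$, and assume for now that the first step has size greater than $\ell/2$. Put
$$P=(2\Lambda)^{c_{i-1}},\qquad q=(4\Lambda)^a,\qquad \ell_0=\frac{\ell}{(q+1)(P+9)}.$$
For large $\lambda_0$ we have $\ell_0\ge De^{-2\Lambda}$. We use both events and the induction hypothesis with parameter $2\Lambda$.

*Claim 1. A piece whose steps all have size less than $\ell_0$ has reach at most $\ell$.*

Suppose not, and let $x$ be its first node. By (3), at most $q$ members of $V(X_0)$ lie in $N(x,\ell)$. Hence some open subinterval of $[0,\ell]$, of length at least $(P+9)\ell_0$, contains no distance from $x$ to a member of $V(X_0)$.

Along the piece, the distance from $x$ crosses this interval in increments smaller than $4\ell_0$. So there is a smaller piece, of reach greater than $P\ell_0$, none of whose nodes is in $V(X_0)$.

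By Lemma II.1, the last basis of this smaller piece contains some $h\in V(X_0)$. This constraint cannot enter during the smaller piece, so it belongs to all its bases. Also $h\notin S$, because $S\subseteq X_0$, and $h\in Q_{2\Lambda}$ by (4). The induction hypothesis for $S\cup\{h\}$ bounds the reach by $P\ell_0$, a contradiction.

*Claim 2. If $\operatorname{dist}(p_0,p_j)>P\ell$, then $(X_j\cap Q_{2\Lambda})\setminus S\subseteq N(p_j,P\ell)$.*

Let $h$ belong to the left side. Let $j'$ be the least index such that $h$ lies in all of $X_{j'},\dots,X_j$. The induction hypothesis for $S\cup\{h\}$ gives $\operatorname{dist}(p_{j'},p_j)\le P\ell$. Hence $j'>0$, and so $h=p_{j'}$. This proves the claim.

Now fix an index $j^*$, and let $j_0\le j^*$ be the last index with $\operatorname{dist}(p_0,p_{j_0})\le P\ell$. Mark the indices $j$ with $j_0<j<j^*$ and $\rho(X_j)\ge\ell_0$. List $j_0$, the marked indices, and $j^*$ in order. Consecutive entries are separated by at most one arbitrary step followed by a piece as in Claim 1. Their nodes are therefore within distance $5\ell$.

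By Claim 2, the marked pairs $(X_j,p_j)$, if there are any, satisfy the hypotheses of $\mathcal F_{2\Lambda}$ with $\ell_0$ and $w=(P+5)\ell$. Therefore
$$\operatorname{dist}(p_0,p_{j^*})\le(P+10)\ell+w\,(2\Lambda w/\ell_0)^b\le\Lambda^{c}\ell$$
for a constant $c$.

It remains to remove the assumption on the first step. Give a step *class* $t\ge0$ if its size lies in $(2^{-t-1}\ell,2^{-t}\ell]$. Cut the sequence before each step whose class is smaller than all earlier classes. The resulting pieces begin with distinct classes. A piece beginning with class $t$ falls under the case already treated, with parameters $2^{-t}\ell$ and $\Lambda+t$. The total reach is thus at most
$$\ell\sum_{t\ge0}2^{-t}(\Lambda+t)^c\le\Lambda^{c+1}\ell.$$
Take $c_i=c+1$. ∎

### D. Number of large steps

A bound on reach does not yet exclude a sequence that oscillates for a long time in one region. The next lemma does.

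**Lemma V.4.** *Fix $\gamma\ge1$, and let $K$ be sufficiently large in terms of $\delta,s,\gamma$. With probability at least $1-K^{-\gamma}$, every local sequence has at most $\sqrt K$ steps of size greater than $D/K$.*

*Proof.* Define the constants
$$\kappa=2\bigl((s+1)(\delta+1)+\gamma+1\bigr),\qquad \varepsilon_0=\frac1{9a\delta},\qquad \varepsilon_{i+1}=\frac{\varepsilon_i^2}{12\kappa},\qquad J=\lceil12/\varepsilon_\delta\rceil.$$
Put $\Lambda=\lceil(\gamma+1)\ln K\rceil$, $M=K^{1/J}$ and $r_j=DM^{-j}$. For large $K$, the number $M$ exceeds any fixed power of $\Lambda$.

A step has *level* $j\ge0$ if its size lies in $(r_{j+1},r_j]$. We must count the steps of level less than $J$.

*Two properties of the placement.* By Lemma V.2, the hypothesis of Lemma V.3 holds with $\lambda=\Lambda$, except with probability $4K^{-\gamma-1}$. Taking $S=\emptyset$ gives:

**(A)** For $j\le J$, a piece whose steps all have level at least $j$ has reach at most $r_{j-1}$.

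We also require:

**(B)** Let $j\ge0$ and $t\ge6$ be integers with $j+t\le J$. A violator set with at most $\Lambda^an/v(r_{j+1})$ elements has at most $\kappa J/t$ members in any ball of radius $r_{j+t-1}$.

To establish (B), put $r=r_{j+t-1}$. The case $r<1$ is trivial, so let $r\ge1$. Since $n/v(r_{j+1})\le(2\Lambda K)^s$, Lemma II.2 shows that there are at most $K^{(s+1)\delta}$ such violator sets. Every ball of radius $r$ lies in a ball of radius $2r$ around one of at most $K^{s+1}$ net points. By Lemma III.3, the mean number of members in that larger ball is at most
$$\Lambda^a\frac{v(2r)}{v(r_{j+1})}\le12\Lambda^a(2\Lambda)^sM^{2-t}\le M^{-t/2}.$$
By (2), the number exceeds $\kappa J/t$ with probability at most $K^{-\kappa/2}$. So (B) fails with probability at most $J^2K^{-\gamma-1}$.

For large $K$, the events $\mathcal E_\Lambda$, (A) and (B) thus hold together with probability at least $1-K^{-\gamma}$. Assume that they do, and fix a local sequence.

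*Encoding the steps.* Let $e$ be a step of level less than $J$. A step $f\le e$ is *visible* from $e$ if no step in $(f,e]$ has smaller level than $f$. Let $n_j(e)$ be the number of visible steps of level $j$.

The vector $(n_0(e),\dots,n_{J-1}(e))$ determines $e$. Indeed, take two such steps $e<e'$, and let $j$ be the least level in $(e,e']$. Passing from $e$ to $e'$ leaves the coordinates before $j$ unchanged and increases coordinate $j$.

Fix $e$, and let $I=\{j:n_j(e)>0\}$. For $j\in I$, let $(Y_j,y_j)$ be the pair at which the first visible step of level $j$ starts. These pairs occur in increasing order of $j$. From $(Y_j,y_j)$ through step $e$, all steps have level at least $j$. By (A), every basis in that piece is contained in
$$G_j=Y_j\cup N(y_j,r_{j-1}). \tag{5}$$
By (3), a basis starting a step of level $j$ has at most $\delta+(\Lambda M^2)^a$ violators in $G_j$. The bases of the sequence have distinct values, so Lemma II.2 gives
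$$n_j(e)\le\bigl(\delta+1+(\Lambda M^2)^a\bigr)^\delta\le M^{3a\delta}. \tag{6}$$

*Few coordinates are nonzero.* We claim that $|I|<\varepsilon_0J$. Suppose otherwise. For $i=0,\dots,\delta+1$ we construct sets $I_i\subseteq I$ and $S_i\subseteq H$ with
$$|I_i|\ge\varepsilon_iJ,\qquad |S_i|=i,\qquad S_i\subseteq Y_j\quad\text{for all }j\in I_i.$$
For $i=\delta+1$ this is impossible, since a basis has at most $\delta$ elements.

Start with $I_0=I$ and $S_0=\emptyset$. Given $I_i$ with $i\le\delta$, we have $|I_i|\ge12$. Put $j=\min I_i$ and $t=\lfloor|I_i|/2\rfloor$, so that $t\ge6$ and $t\ge|I_i|/3$. At least half of the members of $I_i$ are at least $j+t$. Call this subset $I'$, and let $j'=\min I'$.

For $l\in I'$, the basis $Y_l$ lies in $G_{j'}$ by (5), and it meets $V(Y_j)$ by Lemma II.1. By (3) and (B),
$$|V(Y_j)\cap G_{j'}|\le\delta+\kappa J/t\le2\kappa J/t.$$
Some $h\in V(Y_j)$ therefore lies in $Y_l$ for at least
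$$\frac{|I_i|}{2}\cdot\frac{t}{2\kappa J}\ge\frac{|I_i|^2}{12\kappa J}\ge\varepsilon_{i+1}J$$
indices $l\in I'$. Let $I_{i+1}$ consist of these indices. Since $S_i\subseteq Y_j$, we have $h\notin S_i$, and we put $S_{i+1}=S_i\cup\{h\}$. This completes the construction and proves the claim.

By the claim and (6), the number of possible vectors is at most
$$2^JM^{3a\delta\varepsilon_0J}=2^JK^{1/3}\le\sqrt K$$
for large $K$. ∎

*Proof of Theorem IV.4.* For large $K$, apply Lemma V.4 to $K,2K,4K,\dots$. All the conclusions hold together with probability at least $1-2K^{-\gamma}$. Group the steps of any local sequence by size. Since no size exceeds $D$,
$$Z\le D\sqrt K+\sum_{i\ge1}\sqrt{2^iK}\,\frac{D}{2^{i-1}K}\le2D\sqrt K.$$
Taking $K=t^2/4$ gives the tail bound for large $t$, and enlarging the constant covers the remaining $t$. Integrating the bound with $\gamma=2$ gives $\mathbb E\,Z=O(D)$. ∎

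## VI. Conclusions

On networks of polynomial growth, every abstract program of fixed dimension with randomly placed constraints can be solved exactly in an expected constant number of flooding times. One basis per node suffices, with no leader and no global information beyond a bound on link outages. On lines and rings, even that bound is unnecessary.

The analysis uses the fact that a constraint enters a basis only at its own node. The merging rule of [1] also admits constraints carried in from far away, so Theorem IV.4 does not apply to it. Whether that rule has linear average time on a line is not settled here. A second question is the true dependence of the constant on $\delta$.
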